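\documentclass[12pt]{article}
\usepackage{latexsym,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\def\R{{\mathbb R}}
\def\remark{\par\noindent{\bf Remark.}\hskip 5pt}
\def\proof{\vskip 10pt\par\noindent{\it Proof.}\hskip 5pt}
\def\proofof#1{\vskip 10pt\par\noindent{\it Proof of #1.}\hskip 5pt}
\def\qed{\hfill$\Box$\vskip 5pt}
\def\aed{\hfill$\Diamond$\vskip 5pt}
\def\ve{\varepsilon}
\def\sgn{\mathop{\rm sgn}}
\begin{document}

\title{Goodness of fit test for small diffusions\\ over arbitrary time horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how long a one-dimensional diffusion with small noise $\ve$ may be observed before the goodness of fit test of Negri and Nishiyama, designed for a fixed horizon $T$, loses its level. For every Lipschitz drift pointing inward at infinity, the Brownian limit law persists whenever $\ve^2T\to\infty$. This includes all metastable time scales, on which the estimated variance may have a random limit. If the zeros of the drift have finite order, the test is asymptotically distribution free if and only if $T$ avoids the scales $\ve^{-2(p-1)/(p+1)}$, where $p>1$ runs over the orders of the degenerate non-attracting zeros. On such scales the ratio of the size to the nominal level can be arbitrarily large. We also determine the horizons for which the test is consistent.
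\end{abstract}

\section{Introduction}
A goodness of fit test is convenient when one table of critical values serves for all models. For diffusion processes, such {\em asymptotically distribution free} tests have been found in two separate settings. In the first, the noise tends to zero on a fixed time interval; see Dachian and Kutoyants \cite{DK} and Kutoyants \cite{Kut}. In the second, the noise is fixed and an ergodic process is observed for a long time; see Negri and Nishiyama \cite{NN09} and Masuda, Negri and Nishiyama \cite{MNN}. In the first setting, Negri and Nishiyama \cite{NN} proposed a test which uses discrete observations and leaves the diffusion coefficient unspecified. Neither the noise level nor the length of the interval enters the normalization of their statistic. It can be computed from a record of any length, so it is natural to ask {\em for which lengths its critical values are correct}. Neither setting answers this question, because slow passages through equilibria and metastable transitions between them (Freidlin and Wentzell \cite{FW}) lie between the two. The present paper gives the answer.

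The model is the stochastic differential equation
\begin{equation}\label{SDE}
X_t=x_0+\int_0^tS(X_s)ds+\ve\int_0^t\sigma(X_s)dW_s,\qquad t\ge0,
\end{equation}
where $W$ is a standard Wiener process for a filtration $({\cal F}_t)$ and $\ve\downarrow0$ along a sequence. The null hypothesis is $H_0:S=S_0$, and $\sigma$ is a nuisance function.

\vskip 5pt\par\noindent
{\bf Sampling Scheme.}
The horizon $T=T_\ve\ge1$ is arbitrary. The observation times $0=t_0<\dots<t_n=T$ are non-random, and $h=\max_i(t_i-t_{i-1})$ satisfies $h=o(\ve\wedge\ve^2T)$.
\aed

The condition $h=o(\ve^2)$ of \cite{NN} implies this one for every $T$, and the two agree when $T$ is bounded. The statistic of \cite{NN} is
\[
D^\ve=\frac{\max_{k\le n}\left|\sum_{i\le k}[X_{t_i}-X_{t_{i-1}}-S_0(X_{t_{i-1}})(t_i-t_{i-1})]\right|}
{\sqrt{\sum_{i\le n}|X_{t_i}-X_{t_{i-1}}|^2}}.
\]
For fixed $T$ its null limit is the supremum of the modulus of a Brownian motion on $[0,1]$. We show that metastability never changes this limit. For drifts with zeros of finite order, the exceptional horizons form finitely many polynomial scales. For example, a saddle-node point contributes $T\asymp\ve^{-2/3}$, and a cubic repelling point contributes $T\asymp\ve^{-1}$.

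The difficulty is that the normalized quadratic variation may remain random, and may depend on events spread over all of $[0,T]$. Then the martingale central limit theorem used in \cite{NN} does not apply. Borodavka and Krumscheid \cite{BK} prove central limit theorems for $\ve$-dependent scalar diffusions with $T_\ve\to\infty$, but their scale functions are uniformly comparable and their limit variance is constant, which excludes metastability. Our main tool is a resolvent inequality with a universal constant, Lemma \ref{resolvent}, which needs no information on wells or mixing times. The exceptional scales are known as passage times; see Giacomin and Merle \cite{GM}. Their effect on the size of a test seems not to have been studied.

Section 2 lists the conditions. Section 3 contains the main result, Section 4 treats the exceptional horizons, and Section 5 deals with consistency. The proofs are collected in Section 6, and some elementary estimates in the Appendix.

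\section{Preliminaries}
The following conditions on $(S,\sigma)$ are in force throughout, for the null drift as well as for alternatives.

\vskip 5pt\par\noindent
{\bf A1.} $S$ and $\sigma$ are Lipschitz continuous.
\par\noindent
{\bf A2.} $0<\inf\sigma\le\sup\sigma<\infty$.
\par\noindent
{\bf A3.} $\limsup_{|x|\to\infty}\sgn(x)S(x)<0$.
\aed

Conditions {\bf A2} and {\bf A3}, which are not needed for fixed $T$, control the process over long times. The next condition is assumed only where stated. It holds for real analytic drifts.

\vskip 5pt\par\noindent
{\bf A4.} At each of its zeros $z$, the function $S$ is differentiable, and there are real numbers $p\ge1$ and $c_\pm\ne0$, depending on $z$, such that $S(z\pm r)/r^p\to c_\pm$ as $r\downarrow0$.
\aed

Under {\bf A4} there are finitely many zeros. A zero is {\em attracting} if $c_+<0<c_-$, {\em repelling} if $c_-<0<c_+$, and {\em semi-stable} otherwise. A semi-stable zero has $p>1$; when discussing one, we orient the line so that $c_\pm>0$. We call a zero {\em critical} if it is not attracting and $p>1$. To a zero of order $p$ we attach the scales
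\[
\ell=\ell_z=\ve^{-2(p-1)/(p+1)},\qquad \delta=\ve^{2/(p+1)},\qquad\mbox{so that}\quad \delta^p\ell=\delta=\ve\sqrt\ell .
\]

We write $Lf=\frac12\ve^2\sigma^2f''+Sf'$ for the generator, $P_x$ for the law of the process started at $x$, and $x^S_t$ for the solution of (\ref{SDE}) with $\ve=0$. The letter $B$ denotes a standard Brownian motion, $B_t^*=\sup_{s\le t}|B_s|$, and $q_\alpha$ is defined by $P(B_1^*>q_\alpha)=\alpha$. Positive constants $c,C$ may change from line to line, and depend neither on $\ve$ nor on the sampling times. ``With high probability'' means with probability tending to one.

\section{Asymptotically distribution free test}
In this section $S=S_0$. We have $D^\ve=\sup_{u\le T}|U^\ve(u)|/\widehat\Sigma^\ve$, where
\begin{align*}
U^\ve(u)&=\ve^{-1}\sum_{0<t_i\le u}[X_{t_i}-X_{t_{i-1}}-S_0(X_{t_{i-1}})(t_i-t_{i-1})],\\
\widehat\Sigma^\ve&=\ve^{-1}\Big(\sum_{i\le n}|X_{t_i}-X_{t_{i-1}}|^2\Big)^{1/2}.
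\end{align*}
We compare these with
\[
M_t=\int_0^t\sigma(X_s)dW_s,\qquad A_t=\int_0^t\sigma(X_s)^2ds .
\]

\begin{lemma}\label{discrete}
$\sup_{u\le T}|U^\ve(u)-M_u|=o_P(\sqrt T)$ and $\widehat\Sigma^\ve-\sqrt{A_T}=o_P(\sqrt T)$. The first assertion requires only $h=o(\ve)$.
\end{lemma}

Put $a^\ve_t=A_{Tt}/T$. By the Dambis--Dubins--Schwarz theorem, $M_{Tt}/\sqrt T=\beta^\ve(a_t^\ve)$ for a standard Brownian motion $\beta^\ve$. Since $a_1^\ve$ is bounded away from $0$ and $\infty$, Lemma \ref{discrete} gives
\[
D^\ve=(a_1^\ve)^{-1/2}\sup_{s\le a_1^\ve}|\beta^\ve(s)|+o_P(1).
\]
The pair $(a_1^\ve,\beta^\ve)$ is tight. By Brownian scaling, $D^\ve\to^dB_1^*$ therefore follows from the property
\begin{equation}\label{indep}
\mbox{every weak limit point of $(a_1^\ve,\beta^\ve)$ has independent components.}
\end{equation}
For long horizons we derive it from the following inequality.

\begin{lemma}\label{resolvent}
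Let $f:\R\to[0,1]$ be continuous, let ${\bf e}$ be an independent exponential time of rate $\lambda$, and put $u(x)=E_xf(X_{\bf e})$. Then
\[
E_x\int_0^\infty e^{-\lambda t}\ve^2\sigma(X_t)^2|u'(X_t)|dt
\le\frac12E_x\Big[\max_{t\le{\bf e}}X_t-\min_{t\le{\bf e}}X_t\Big].
\]
\end{lemma}

\begin{lemma}\label{long}
Property (\ref{indep}) holds if $T=O(1)$ or $\ve^2T\to\infty$.
\end{lemma}

\begin{lemma}\label{middle}
Assume {\bf A4}, $T\to\infty$ and $T=O(\ve^{-2})$. Property (\ref{indep}) holds if
\begin{equation}\label{avoid}
|\log(T/\ell_z)|\to\infty\quad\mbox{for every critical zero $z$ of $S_0$.}
\end{equation}
\end{lemma}

Applying these lemmas along subsequences, we arrive at the main result. Its ``only if'' part follows from Theorem \ref{failure}(i) below.

\begin{theorem}\label{main}
Suppose that $H_0$ holds.
\begin{enumerate}
\item[(i)] If $T=O(1)$ or $\ve^2T\to\infty$, then $D^\ve\to^dB_1^*$.
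\item[(ii)] Let $S_0$ satisfy {\bf A4}, and let the horizons be arbitrary. Then $D^\ve\to^dB_1^*$ for every $x_0$ and every $\sigma$ if and only if (\ref{avoid}) holds.
\end{enumerate}
\end{theorem}

Since the law of $B_1^*$ is continuous, we obtain a uniform statement.

\begin{corollary}
Let $S_0$ satisfy {\bf A4} and have no critical zero, as is the case when all its zeros are simple. If $h_\ve=o(\ve^2)$, then under $H_0$
\[
\sup_{T\ge1}\ \sup_{\{t_i\}:\,h\le h_\ve}\ \sup_{0<\alpha<1}|P(D^\ve>q_\alpha)-\alpha|\to0 .
\]
\end{corollary}

\remark
Part (i) puts no restriction on the zero set of $S_0$. For $\ve^2T\to\infty$, its proof uses only $\ve\le1$ and $h=o(\ve)$. So it also covers a fixed ergodic diffusion with $T\to\infty$ and $h\to0$ arbitrarily slowly. Without {\bf A4}, we do not classify the horizons with $T\to\infty$ and $T=O(\ve^{-2})$.

\section{Size of the test at critical horizons}
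Let $S=S_0$ satisfy {\bf A4}, and let $z$ be a critical zero. Put $b(y)=c_\pm|y|^p$ for $\pm y\ge0$, and let $\zeta_y$ be the explosion time of
\begin{equation}\label{limit}
dY_t=b(Y_t)dt+\sigma(z)dB_t,\qquad Y_0=y.
\end{equation}
We have $\sup_yE\zeta_y<\infty$ by Lemma \ref{exit}. If $z$ is semi-stable, $Y$ can explode only to $+\infty$. By comparison, $\zeta_y$ then increases to a finite stopping time $\zeta_{-\infty}$ as $y\downarrow-\infty$.

Fix a small $\eta>0$. Let $\tau$ be the time at which $X$ first hits $z+\eta$ if $z$ is semi-stable, or $\{z-\eta,z+\eta\}$ if $z$ is repelling. For constant $\sigma$ and the usual normal forms, the convergence of $\tau/\ell$ is Theorem 2.3 of \cite{GM}. We need it jointly with the noise.

\begin{lemma}\label{passage}
It holds that $(\ell^{-1/2}W_{\ell\,\cdot},\tau/\ell)\to^d(B,\zeta_y)$. Here $y=0$ if $x_0=z$, and $y=-\infty$ if $z$ is semi-stable, $x_0<z$ and $S_0>0$ on $[x_0,z)$.
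\end{lemma}

Thus the noise level changes at a time determined by the same Brownian path which the statistic measures. This acts like optional stopping, and it can move the size in either direction.

\begin{theorem}\label{failure}
In (i) and (ii), let $z$ be a critical zero, let $T/\ell_z$ have a limit in $(0,\infty)$, and let $\alpha\in(0,1)$.
\begin{enumerate}
\item[(i)] There is a $\sigma$ such that $\limsup P(D^\ve>q_\alpha)<\alpha$ for $x_0=z$.
\item[(ii)] If $z$ is semi-stable, there is a $\sigma$ such that $\liminf P(D^\ve>q_\alpha)>\alpha$ for every $x_0<z$ with $S_0>0$ on $[x_0,z)$.
\item[(iii)] Let $N\ge1$ and $\Lambda<1+N/2$. For every sufficiently small $\alpha$, there are a smooth pair $(S_0,\sigma)$ with exactly $N$ critical zeros, all of order two, a point $x_0$ and a horizon $T=\vartheta\ve^{-2/3}$ for which $\liminf P(D^\ve>q_\alpha)>\Lambda\alpha$.
\end{enumerate}
\end{theorem}

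\section{Consistency of the test}
Following \cite{NN}, we take as alternatives the class ${\cal S}$ of drifts with
\[
\int_0^{u_S}(S-S_0)(x_t^S)dt\ne0\quad\mbox{for some }u_S\le\inf_\ve T_\ve .
\]
The scale $\ve^{-2}$ turns out to be the threshold for consistency. A screening term, in the spirit of Fan, Liao and Yao \cite{FLY}, removes this restriction.

\begin{theorem}\label{power}
\begin{enumerate}
\item[(i)] If $\ve^2T\to0$, then $D^\ve\to^p\infty$ under every $S\in{\cal S}$.
\item[(ii)] Let $S_0(x_0)\ne0$ and $S=\gamma S_0$ with $0<\gamma\ne1$, so that $S\in{\cal S}$. Then $D^\ve=O_P(1)$ if $\liminf\ve^2T>0$, and $D^\ve\to^dB_1^*/\gamma$ if $\ve^2T\to\infty$.
\item[(iii)] Put $\widetilde D^\ve=\max\{D^\ve,\ \ve^{1/2}\sup_{u\le T\wedge\ve^{-1/2}}|U^\ve(u)|\}$. For arbitrary horizons, $\widetilde D^\ve-D^\ve\to^p0$ under $H_0$, and $\widetilde D^\ve\to^p\infty$ under every $S\in{\cal S}$.
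\end{enumerate}
\end{theorem}

\section{Proofs}
We use the scale and speed densities
\[
s'(x)=\exp\Big(-\int_0^x\frac{2S(y)}{\ve^2\sigma(y)^2}dy\Big),\qquad m(x)=\frac2{\ve^2\sigma(x)^2s'(x)} .
\]

\proofof{Lemma \ref{discrete}}
Put
\[
V_k(f)=\sum_{i\le k}\int_{t_{i-1}}^{t_i}[f(X_s)-f(X_{t_{i-1}})]ds,
\]
so that $U^\ve(t_k)=M_{t_k}+\ve^{-1}V_k(S)$. The Burkholder--Davis--Gundy inequality gives
\begin{equation}\label{BDG}
\sum_iE\sup_{t_{i-1}\le t\le t_i}|M_t-M_{t_{i-1}}|^4\le ChT=o(T^2).
\end{equation}
So the first assertion reduces to $\max_k|V_k(S)|=o_P(\ve\sqrt T)$. Altmeyer and Chorowski \cite{AC} bound such errors in $L^2$ for stationary processes. Changing the initial law costs an exponentially large factor here, so we need a Gaussian tail bound.

By {\bf A2} and {\bf A3}, $\int_0^x2S/\sigma^2\le C-c|x|$. Hence $m$ can be normalized to an invariant probability $\pi$, and
\begin{equation}\label{mass}
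\pi([x_0,x_0+h])\ge he^{-C/\ve^2}.
\end{equation}
Under $P_\pi$ the process is reversible, and we use the decomposition of Lyons and Zheng \cite{LZ}. Let $K$ be the Lipschitz constant of $S$, and let $f\in C^2$ satisfy $|f'|\le K$. Put $N_t=f(X_t)-f(X_0)-\int_0^tLf(X_s)ds$, and let $\bar N$ be the same functional of $(X_{T-t})_{t\le T}$. Then
\[
2[f(X_t)-f(X_0)]=N_t-(\bar N_T-\bar N_{T-t}).
\]
With $\chi(s)=t_i-s$ on $(t_{i-1},t_i]$, integration by parts yields
\[
2V_k(f)=\int_0^{t_k}\chi(s)dN_s-\int_{T-t_k}^T\chi(T-s)d\bar N_s .
\]
Each integral is an increment of a continuous martingale, in its own filtration, whose bracket is at most $C\ve^2h^2T$. The exponential maximal inequality gives
\begin{equation}\label{tail}
P_\pi\big(\max_k|V_k(f)|>r\ve\sqrt T\big)\le4e^{-cr^2/h^2},\qquad r>0.
\end{equation}
By mollification this also holds for $f=S$.

Let $\tilde X$ be a solution with initial law $\pi(\,\cdot\mid[x_0,x_0+h])$ which moves independently of $X$ until they meet, and equals $X$ afterwards. Before the meeting, $e^{-Kt}(\tilde X_t-X_t)$ is at most $h$ plus a martingale whose bracket grows at rate at least $c\ve^2$ on $[0,1]$. So the probability that they have not met by time $1/2$ is at most $Ch/\ve\to0$. By (\ref{mass}) and (\ref{tail}), the sums $\tilde V_k$ computed from $\tilde X$ satisfy
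\[
P\big(\max_k|\tilde V_k(S)|>r\ve\sqrt T\big)\le4h^{-1}\exp(C\ve^{-2}-cr^2h^{-2})\to0 .
\]
Let $t_j$ be the first sampling time after $1/2$. With high probability, $V_k-V_j=\tilde V_k-\tilde V_j$ for all $k\ge j$. Also $E|X_s-X_{t_{i-1}}|\le C(h+\ve\sqrt h)$ for $s\in[t_{i-1},t_i]$ and $i\le j$, whence $E\max_{k\le j}|V_k(S)|=o(\ve)$. This proves the first assertion.

By orthogonality and (\ref{BDG}), $\sum_i|M_{t_i}-M_{t_{i-1}}|^2-A_T=o_P(T)$. The Minkowski and Cauchy--Schwarz inequalities give
\[
\Big|\widehat\Sigma^\ve-\Big(\sum_i|M_{t_i}-M_{t_{i-1}}|^2\Big)^{1/2}\Big|^2\le\frac h{\ve^2}\int_0^TS(X_s)^2ds .
\]
By Lemma \ref{basic}(d), the mean of the right hand side is at most $C(h\ve^{-2}+hT)=o(T)$.
\qed

\proofof{Lemma \ref{resolvent}}
We recall some facts from Chapter II of Borodin and Salminen \cite{BS}. Let $\psi$ and $\varphi$ be the increasing and decreasing positive solutions of $Lv=\lambda v$. The Wronskian $w=(\psi'\varphi+\psi|\varphi'|)/s'$ is constant. The resolvent has the density $g(x,y)=\psi(x\wedge y)\varphi(x\vee y)/w$ with respect to $m(y)dy$. Moreover $g(x,y)=P_x(\tau_y<{\bf e})g(y,y)$, where $\tau_y$ is the hitting time of $y$.

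Differentiating $u=\lambda\int g(\cdot,y)f(y)m(y)dy$, we get
\[
u'(y)=\frac\lambda w\Big[\psi'(y)\int_y^\infty\varphi fm-|\varphi'(y)|\int_{-\infty}^y\psi fm\Big].
\]
Since $(\psi'/s')'=\lambda\psi m$ and $\psi'\ge0$, we have $\lambda\int_{-\infty}^y\psi m\le\psi'(y)/s'(y)$. Likewise $\lambda\int_y^\infty\varphi m\le|\varphi'(y)|/s'(y)$. Thus $u'$ is the difference of two numbers in $[0,\psi'|\varphi'|/(ws')]$. At every point $y$ it follows that
\[
g(y,y)\,\ve^2\sigma^2|u'|\,m
\le\frac{2(\psi'\varphi)(\psi|\varphi'|)}{(\psi'\varphi+\psi|\varphi'|)^2}\le\frac12 .
\]
The left hand side in the lemma equals $\int g(x,y)(\ve^2\sigma^2|u'|m)(y)dy$. It is therefore at most $\frac12\int P_x(\tau_y<{\bf e})dy$, which is half the expected range.
\qed

\proofof{Lemma \ref{long}}
If $T=O(1)$, then $a_1^\ve$ is asymptotically non-random by Lemma \ref{basic}(c), and (\ref{indep}) follows. Let $\ve^2T\to\infty$. We show that the whole path $a^\ve$ is asymptotically independent of $\beta^\ve$. We test independence against exponential martingales, as is done for Ocone martingales by Vostrikova and Yor \cite{VY}.

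The path $a^\ve$ lies in a fixed compact set of uniformly Lipschitz functions in $C[0,\infty)$. On this set the maps $a\mapsto\int_0^\infty e^{-\lambda t}da_t$, $\lambda>0$, are continuous and separate points. A product of such maps, evaluated at $a^\ve$, is a finite sum of variables of the form
\[
F=\int_{0<s_1<\dots<s_j}e^{-\lambda_1s_1-\dots-\lambda_js_j}\,da^\ve_{s_1}\cdots da^\ve_{s_j}.
\]
For a step function $k$ with compact support, put $Z=\exp(i\int k\,d\beta^\ve+\frac12\int k^2ds)$. By the Stone--Weierstrass theorem, it suffices to prove $E[ZF]-EF\to0$. Note that $Z$ is the terminal value of the bounded martingale given by
\[
Z_0=1,\qquad dZ_t=iT^{-1/2}k(A_t/T)Z_t\,dM_t .
\]

We represent $F$ by iterating the resolvent, as in Kac's moment formula. Put $\nu_l=(\lambda_{l+1}+\dots+\lambda_j)/T$ for $l<j$, and $\nu_j=0$. Starting from $I_0=1$ and $u_j=1$, define
\begin{align*}
I_l(t)&=T^{-1}\int_0^tI_{l-1}(s)e^{-\lambda_ls/T}\sigma(X_s)^2ds,&&1\le l\le j,\\
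u_l(x)&=T^{-1}E_x\int_0^\infty e^{-\nu_lt}(\sigma^2u_{l+1})(X_t)dt,&&0\le l<j.
\end{align*}
All of these are non-negative and bounded uniformly in $\ve$. Also $u_l\in C^2$ and $(\nu_l-L)u_l=\sigma^2u_{l+1}/T$ for $l<j$. In It\^o's formula for
\[
N_t=\sum_{l=0}^jI_l(t)e^{-\nu_lt}u_l(X_t)
\]
the drift terms cancel in pairs. Hence $N$ is a bounded martingale with $N_\infty=F$ and
\[
dN_t=\ve\sum_{l<j}I_l(t)e^{-\nu_lt}u_l'(X_t)dM_t .
\]
Each $u_l$ with $l<j$ is a fixed multiple of a function of the kind considered in Lemma \ref{resolvent}, with $\lambda=\nu_l$. That lemma, Lemma \ref{basic}(a) and Jensen's inequality give
\begin{align*}
|E[ZF]-EF|=|E\langle Z,N\rangle_\infty|
&\le\frac C{\ve\sqrt T}\sum_{l<j}E\int_0^\infty e^{-\nu_lt}\ve^2\sigma(X_t)^2|u_l'(X_t)|dt\\
&\le\frac{C(1+\ve^2T)^{1/4}}{\ve\sqrt T}\to0 .
\end{align*}
\qed

\proofof{Lemma \ref{passage}}
First let $X_0=z+\delta y$ with $y\in\R$ fixed. The process $Y_t^\ve=(X_{\ell t}-z)/\delta$ is driven by $\ell^{-1/2}W_{\ell t}$. Its coefficients $\delta^{-p}S(z+\delta\,\cdot)$ and $\sigma(z+\delta\,\cdot)$ converge locally uniformly to those of (\ref{limit}). By strong uniqueness we may drive all these equations by one $B$.

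Let $\rho_R$ be the exit time of $Y$ from $(-R,R)$. Since $b$ is locally Lipschitz, Gronwall's inequality gives $\sup_{t\le\rho_R}|Y_t^\ve-Y_t|\to^p0$. In particular $\tau/\ell>\rho_R$ with high probability. As $R\to\infty$ we have $\rho_R\uparrow\zeta_y$, and in the semi-stable case $P(Y_{\rho_R}=R)\to1$. Suppose $Y^\ve_{\rho_R}\ge R-1$, or $|Y^\ve_{\rho_R}|\ge R-1$ in the repelling case. By Lemma \ref{exit}, the further time which $X$ needs to leave $(z-\eta,z+\eta)$ has conditional mean at most $C\ell[G(\infty)-G(R-1)]$. In the semi-stable case it leaves at $z+\eta$ with high probability, by Lemma \ref{basic}(b). Letting $R\to\infty$, we get $\tau/\ell\to^p\zeta_y$.

Now let $x_0<z$ be as in the statement, and let $\tau'$ be the hitting time of $z-R\delta$. Apply Lemma \ref{basic}(b), (c), and Lemma \ref{exit} with $J=(z-\eta,z-R\delta)$. For every $r>0$ they give
\[
\limsup_{\ve\to0}P(\tau'>r\ell)\le Cr^{-1}[G(-R)-G(-\infty)].
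\]
This tends to zero as $R\to\infty$. The assertion follows from the strong Markov property at $\tau'$, the first part of the proof, and $\zeta_{-R}\uparrow\zeta_{-\infty}$.
\qed

\proofof{Lemma \ref{middle}}
It is enough to find a stopping time $\theta=o_P(T)$ and an ${\cal F}_\theta$-measurable $\xi$ with $A_T/T-\xi\to^p0$. Indeed, $\beta^\ve(A_\theta/T+\cdot)-\beta^\ve(A_\theta/T)$ is independent of ${\cal F}_\theta$, and differs from $\beta^\ve$ by $o_P(1)$ locally uniformly.

Passing to a subsequence, we assume that $T/\ell_z$ tends to $0$ or $\infty$ for each critical zero, and that $T/\log(1/\ve)$ converges in $[0,\infty]$. Call a zero {\em slow} if it is attracting, or if it is critical with $T/\ell_z\to0$.

{\em Step 1.} Let $z$ be slow, and let the deterministic orbit from $x$ converge to $z$; we allow $x=z$. We claim that for every $\eta>0$ there is a constant $t_\eta$ such that, with high $P_x$-probability, $|X_t-z|\le\eta$ on $[t_\eta,T]$. For attracting $z$ this follows from Lemma \ref{basic}(b), (c). Suppose that $z$ is critical and $X_0=z$. Up to time $T$ or the exit from $(z-\delta,z+\delta)$, whichever comes first,
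\[
|X_t-z|\le C\delta^pT+\ve\sup_{s\le T}|M_s|=o_P(\delta).
\]
So with high probability there is no exit before $T$. For $x\ne z$, combine this fact with Lemma \ref{basic}(b), (c) and the strong Markov property at the hitting time of $z$.

{\em Step 2.} Let $S(x)\ne0$. Going from $x$ in the direction of $S(x)$, we meet only semi-stable zeros until we reach an attracting one, which exists by {\bf A3}. Let $z(x)$ be the first slow zero met. By Lemma \ref{passage}, those preceding it are crossed in time $o_P(T)$. With Step 1 this gives
\begin{equation}\label{settle}
T^{-1}\int_0^T|\sigma(X_t)^2-\sigma(z(x))^2|dt\to^p0\quad\mbox{under }P_x .
\end{equation}
Thus $\theta=0$ works if $S(x_0)\ne0$ or if $x_0$ is slow. Suppose next that $x_0$ is critical with $\ell=o(T)$, or is repelling of order one with $\log(1/\ve)=o(T)$. Let $\theta$ be the exit time from a small fixed interval around $x_0$. Then $E\theta=o(T)$ by Lemma \ref{exit}, and by (\ref{settle}) we can take $\xi=\sigma(z(X_\theta))^2$.

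{\em Step 3.} In the remaining case $x_0$ is a zero with $\lambda=S'(x_0)>0$, and $T=O(\log(1/\ve))$. Assume $x_0=0$, and let $\theta$ be the exit time from $(-\ve T,\ve T)$. Lemma \ref{exit} gives $E\theta=O(\log T)=o(T)$. Restart the process at $\theta$, say from $\ve T$.

Given $\gamma\in(0,\lambda/2)$, choose $\eta$ such that $|S(x)/x-\lambda|\le\gamma$ and $|\sigma(x)^2-\sigma(0)^2|\le\gamma$ on $(0,\eta]$. Let $\theta'$ be the first time that $X_t=\eta$ or $X_t=\frac12\ve Te^{\lambda t/2}$. Then $\int_0^{\theta'}\ve^2\sigma(X_t)^2X_t^{-2}dt\le C/T^2$. So It\^o's formula gives, uniformly in $t\le\theta'$,
\[
\log X_t=\log(\ve T)+\int_0^t\frac{S(X_s)}{X_s}ds+o_P(1).
\]
Hence with high probability $X_{\theta'}=\eta$ and
\[
(\lambda-\gamma)\theta'\le(1+o_P(1))\log(1/\ve)\le(\lambda+\gamma)\theta'.
\]
After $\theta'$ we apply (\ref{settle}). Since $\gamma$ is arbitrary, we can take
\[
\xi=w\sigma(0)^2+(1-w)\sigma(z(X_\theta))^2,\qquad w=1\wedge\frac{\log(1/\ve)}{\lambda T}.
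\]
\qed

\proofof{Theorem \ref{failure}}
Write $q=q_\alpha$. Multiplying $\sigma$ by a constant is equivalent to multiplying $\ve$ by it, and this rescales $\ell$. In (i) and (ii) we may therefore prescribe $\vartheta=\lim T/\ell$ freely. Take $\sigma(x)=1$ for $|x-z|\le\eta/3$ and $\sigma(x)=\kappa$ for $|x-z|\ge\eta/2$. By Lemma \ref{basic}(b), (c), with high probability $\sigma(X_t)=1$ on $[0,\tau]$ outside a set of times of bounded measure, and $\sigma(X_t)=\kappa$ on $[\tau,T]$. Lemmas \ref{discrete} and \ref{passage} give
\[
D^\ve\to^dD_\kappa=\frac{\sup_{t\le\vartheta}|B_{t\wedge\zeta}+\kappa(B_t-B_{t\wedge\zeta})|}{\sqrt{\vartheta\wedge\zeta+\kappa^2(\vartheta-\zeta)^+}},
\]
where $\zeta=\zeta_0$ in (i) and $\zeta=\zeta_{-\infty}$ in (ii).

On $\{\zeta\ge\vartheta\}$ we have $D_\kappa=B^*_\vartheta/\sqrt\vartheta$. On $\{\zeta<\vartheta\}$, as $\kappa\to\infty$, $D_\kappa$ tends to $\sup_{\zeta\le t\le\vartheta}|B_t-B_\zeta|/\sqrt{\vartheta-\zeta}$, whose conditional law is that of $B_1^*$. The limit has no atom, so both $P(D_\kappa>q)$ and $P(D_\kappa\ge q)$ tend to
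\[
\alpha'=\Psi(\vartheta)+\alpha P(\zeta<\vartheta),\qquad\mbox{where }\Psi(r)=P(B_r^*>q\sqrt r,\ \zeta\ge r).
\]
It suffices to choose $\vartheta$ with $\alpha'<\alpha$ in (i) and $\alpha'>\alpha$ in (ii), and then to fix a large $\kappa$. Put $Q=q\sqrt\vartheta$ and $\Gamma=\{B_\vartheta^*\le Q\}$.

(i) Let $Q+\vartheta\max|c_\pm|<1$. On $\Gamma$ the solution $Y$ from $0$ cannot reach $\pm1$ by time $\vartheta$. Hence $\{\zeta<\vartheta\}\subset\Gamma^c$, and
\[
\alpha'=\alpha-(1-\alpha)P(\zeta<\vartheta).
\]
The last probability is positive. Indeed, $Y$ reaches any level $R$ before $\vartheta/2$ with positive probability by Girsanov's theorem, and $E\zeta_R\to0$ as $R\to\infty$ by Lemma \ref{exit}.

(ii) Let $\vartheta$ be a large integer. We have
\begin{equation}\label{excess}
\alpha'-\alpha=(1-\alpha)P(\zeta\ge\vartheta)-P(\Gamma,\ \zeta\ge\vartheta).
\end{equation}
Comparison and the Markov property give, with $Y_0=0$,
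\[
P(\zeta\ge\vartheta)\ge P(\zeta_0>1,\ Y_1\le0)^\vartheta=:e^{-C_0\vartheta}>0.
\]
For any finite starting point $y$, the function $J=Y-B$ satisfies $J'=b(Y)\ge c|Y|^p$. On $\Gamma$ we have $J'\ge c|J/2|^p$ whenever $|J|\ge2Q$. Before $\zeta_y\wedge\vartheta$, the increasing function $J$ thus spends a time at most $CQ^{1-p}<1$ outside $(-2Q,2Q)$. If also $\zeta\ge\vartheta$, choose $y$ with $\zeta_y>\vartheta-1$. It follows that $J_{\vartheta-2}-J_1\le4Q$.

On the other hand, for $I=J_{k+1}-J_k$ we have
\[
\inf_{v\in\R}\|v+B\|_{L^p[k,k+1]}\le\|Y\|_{L^p[k,k+1]}+I\le(I/c)^{1/p}+I .
\]
The left hand sides are i.i.d., almost surely positive, and free of $y$. So $J_{k+1}-J_k\ge\xi_k$ for some i.i.d.\ positive variables $\xi_k$ which do not depend on $y$. For every $\gamma>0$,
\[
P(\Gamma,\ \zeta\ge\vartheta)\le P\Big(\sum_{k=1}^{\vartheta-3}\xi_k\le4Q\Big)\le e^{4\gamma q\sqrt\vartheta}\big(Ee^{-\gamma\xi_1}\big)^{\vartheta-3}.
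\]
Fix $\gamma$ with $Ee^{-\gamma\xi_1}<e^{-C_0}$. Then (\ref{excess}) is positive for large $\vartheta$.

(iii) Let $x_0=0$, and let the zeros of $S_0$ be $1,\dots,N+1$. Take $S_0(x)=\kappa^{-k}(x-k)^2$ near $k\le N$, let $N+1$ be simple and attracting, and take $\sigma=\kappa^k$ near each zero $k$. After division by $\kappa^k$, equation (\ref{limit}) at $k\le N$ becomes $dY=Y^2dt+dB$. Let $\zeta=\zeta_{-\infty}$ and $\Psi$ refer to this equation.

We apply Lemma \ref{passage} successively, with Lemma \ref{basic}(b), (c) as above. Then $\ell^{-1/2}M_{\ell\,\cdot}$, together with its bracket, converges to a Brownian integral whose integrand is $\kappa^k$ on $[\rho_{k-1},\rho_k)$. Here $\rho_0=0$, $\rho_{N+1}=\infty$, and for $k\le N$ the time $\rho_k-\rho_{k-1}$ is $\zeta$ computed from the increments of $B$ after $\rho_{k-1}$. As $\kappa\to\infty$, only the stage in progress at time $\vartheta$ contributes to the statistic. The limiting size therefore tends to
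\[
\alpha'=\sum_{k=1}^NE[\Psi(\vartheta-\rho_{k-1});\,\rho_{k-1}<\vartheta]+\alpha P(\rho_N<\vartheta).
\]
We claim that $\liminf_{\alpha\to0}\Psi(r)/\alpha\ge1/2$ for every $r>0$. Fatou's lemma then gives $\liminf_{\alpha\to0}\alpha'/\alpha\ge(1+N/2)P(\rho_N<\vartheta)$. We finish by choosing $\vartheta$ large, $\alpha$ small and $\kappa$ large, in this order.

To prove the claim, let $\bar\Phi$ be the standard normal tail and $H=\{\min_{t\le r}B_t<-q\sqrt r\}$. Then $P(H)=2\bar\Phi(q)\ge\alpha/2$. The bridge $w_t=B_t-tB_r/r$ is independent of $B_r$, and the solution from $0$ satisfies $(Y-w)'=Y^2+B_r/r$. If $\max_{t\le r}w_t^2<-B_r/r$, then $Y-w$ cannot cross zero upward, so $\zeta\ge\zeta_0\ge r$. Fix $v>0$, and split according to whether $B_r>-(q-v/q)\sqrt r$. By the reflection principle, as $q\to\infty$,
\begin{align*}
P(H,\ \zeta<r)&\le\bar\Phi(q+v/q)+\bar\Phi(q-v/q)\,P\Big(\max_{t\le r}w_t^2\ge\frac{q-v/q}{\sqrt r}\Big)\\
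&=(e^{-v}+o(1))\bar\Phi(q).
\end{align*}
Since $v$ is arbitrary, $\Psi(r)\ge P(H,\ \zeta\ge r)=(1-o(1))P(H)$.
\qed

\proofof{Theorem \ref{power}}
Lemma \ref{discrete}, applied to the true drift, shows that $\widehat\Sigma^\ve/\sqrt T$ lies between two positive constants with high probability. By Lemma \ref{basic}(c),
\begin{equation}\label{signal}
\ve U^\ve(u_S)\to^p\int_0^{u_S}(S-S_0)(x_t^S)dt\ne0,
\end{equation}
and (i) follows. For (ii), let $U_S^\ve$ be defined like $U^\ve$ with $S$ in place of $S_0$. Then
\[
U^\ve(t_k)=\gamma^{-1}U_S^\ve(t_k)+(1-\gamma^{-1})\ve^{-1}(X_{t_k}-x_0).
\]
Uniformly in $k$, the first term is $O_P(\sqrt T)$ by Lemma \ref{discrete}, and the second is $O_P(\ve^{-1}(1+\ve^2T)^{1/4})$ by Lemma \ref{basic}(a). Together with Theorem \ref{main}(i) for the drift $S$, this gives (ii). For (iii), apply Lemma \ref{discrete} up to the first sampling time not less than $T\wedge\ve^{-1/2}$. Under $H_0$ the screening term is then $O_P(\ve^{1/4})$. Under $S\in{\cal S}$ it diverges by (\ref{signal}).
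\qed

\section*{Appendix}
The estimates below are of a standard type. We include proofs because their dependence on $\ve$ matters.

\begin{lemma}\label{basic}
\begin{enumerate}
\item[(a)] $E\sup_{s\le t}|X_s|\le C(1+\ve^2t)^{1/4}$ for all $t\ge0$.
\item[(b)] If $S(y)>0$, $\eta>0$ and $t_\ve=O(\ve^{-2})$, then $\sup_{x\ge y}P_x(\inf_{t\le t_\ve}X_t\le y-\eta)\to0$. The mirror statement holds if $S(y)<0$.
\item[(c)] $\sup_{s\le t}|X_s-x_s^S|=O_P(\ve)$ for fixed $t$.
\item[(d)] $E\int_0^tS(X_s)^2ds\le C(1+\ve^2t)$ for all $t\ge0$.
\end{enumerate}
\end{lemma}
\proof
Choose $\rho>|x_0|$ with $\sgn(x)S(x)\le-c$ for $|x|\ge\rho$, and put $v(x)=((|x|-\rho)^+)^4$. Then $Lv\le\sup_{r\ge0}(C\ve^2r^2-4cr^3)\le C\ve^6$. Optional stopping gives $P(\sup_{s\le t}|X_s|\ge\rho+r)\le C\ve^6t/r^4$, which implies (a).

For (b), decrease $\eta$ so that $S\ge c$ on $[y-\eta,y]$. The same argument with $v(x)=((y-x)^+)^4$ bounds the probability by $C\ve^6t_\ve/\eta^4$. Part (c) is Gronwall's inequality.

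Finally, $v(x)=-\int_0^xS(y)dy$ is bounded below and has a Lipschitz derivative, so It\^o's formula applies to it. Since $Lv\le-S^2+C\ve^2$ almost everywhere, (d) follows.
\qed

\begin{lemma}\label{exit}
Assume {\bf A4}, let $z$ be a non-attracting zero, and let $\eta>0$ be small. There is a function $G$, not depending on $\ve$, such that the exit time $\tau_J$ from any interval $J\subset(z-\eta,z+\eta)$ satisfies
\[
E_x\tau_J\le C\ell\Big[\sup_{x'\in J}G\Big(\frac{x'-z}\delta\Big)-G\Big(\frac{x-z}\delta\Big)\Big],\qquad x\in J.
\]
If $z$ is semi-stable, $G$ is increasing. If $z$ is repelling, $G$ is even and increasing on $[0,\infty)$. If $p=1$, then $G(y)=O(\log|y|)$ at infinity. If $p>1$, then $G$ is bounded and $E\zeta_y\le C[G(\infty)-G(y)]$.
\end{lemma}
\proof
In the semi-stable case put $k(y)=c|y|^p$ and $y_0=-\infty$. In the repelling case put $k(y)=c\sgn(y)|y|^p$ and $y_0=0$. Take $c$ and $\eta$ so small that, for $0<|x-z|\le\eta$, the number $2S(x)/\sigma(x)^2$ has the sign of $k(x-z)$ and at least its modulus. Define $G$ by $G(0)=0$ and
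\[
G'(y)=\int_{y_0}^y\exp\Big(-\int_v^yk(w)dw\Big)dv .
\]
Then $G''+kG'=1$ and $kG'\ge0$. By l'H\^opital's rule, $k(y)G'(y)\to1$ as $|y|\to\infty$. This gives the stated shape and growth of $G$.

Since $\ve^2\ell=\delta^2$ and $\delta^{p-1}\ell=1$, the function $v(x)=\ell G((x-z)/\delta)$ satisfies
\[
Lv(x)\ge\tfrac12\sigma(x)^2\,(G''+kG')\Big(\frac{x-z}\delta\Big)=\tfrac12\sigma(x)^2,\qquad |x-z|\le\eta .
\]
Dynkin's formula yields the bound for $\tau_J$. For equation (\ref{limit}) the same computation holds on the whole line, and it yields the bound for $\zeta_y$.
\qed

\begin{thebibliography}{99}
\bibitem{AC} Altmeyer, R. and Chorowski, J. (2018). Estimation error for occupation time functionals of stationary Markov processes. {\em Stochastic Process. Appl.} {\bf 128}. arXiv:1610.05225.
\bibitem{BK} Borodavka, J.I. and Krumscheid, S. (2025). Limit theorems for one-dimensional homogenized diffusion processes. arXiv:2503.06691.
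\bibitem{BS} Borodin, A.N. and Salminen, P. (2002). {\em Handbook of Brownian Motion: Facts and Formulae}, 2nd ed. Birkh\"auser.
\bibitem{DK} Dachian, S. and Kutoyants, Yu.A. (2008). On the goodness-of-fit tests for some continuous time processes. arXiv:0903.4642.
\bibitem{FLY} Fan, J., Liao, Y. and Yao, J. (2015). Power enhancement in high-dimensional cross-sectional tests. {\em Econometrica} {\bf 83}.
\bibitem{FW} Freidlin, M.I. and Wentzell, A.D. (2012). {\em Random Perturbations of Dynamical Systems}, 3rd ed. Springer.
\bibitem{GM} Giacomin, G. and Merle, M. (2015). Weak noise and non-hyperbolic unstable fixed points: sharp estimates on transit and exit times. {\em Bernoulli} {\bf 21}. arXiv:1307.4255.
\bibitem{Kut} Kutoyants, Yu.A. (2015). On ADF goodness-of-fit tests for perturbed dynamical systems. {\em Bernoulli} {\bf 21}. arXiv:1403.7713.
\bibitem{LZ} Lyons, T.J. and Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. {\em Ast\'erisque} {\bf 157--158}.
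\bibitem{MNN} Masuda, H., Negri, I. and Nishiyama, Y. (2011). Goodness-of-fit test for ergodic diffusions by discrete-time observations: an innovation martingale approach. {\em J. Nonparametr. Stat.} {\bf 23}.
\bibitem{NN} Negri, I. and Nishiyama, Y. (2008). Goodness of fit test for small diffusions by discrete observations. arXiv:0801.4146.
\bibitem{NN09} Negri, I. and Nishiyama, Y. (2009). Goodness of fit test for ergodic diffusion processes. {\em Ann. Inst. Statist. Math.} {\bf 61}. arXiv:math/0701022.
\bibitem{VY} Vostrikova, L. and Yor, M. (2000). Some invariance properties (of the laws) of Ocone's martingales. {\em S\'eminaire de Probabilit\'es XXXIV}. Springer.
\end{thebibliography}

\end{document}
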